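# Learning Sliding-Window Temporal Logic Tasks in Finite MDPs from One Continuously Distributed Robustness Value per Episode

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a controller for a signal temporal logic task when the dynamics and predicates are unknown and each episode receives a single grade. The task requires a formula spanning $\tau$ samples to hold always, or eventually, during $T$ steps. The learner observes a Markov decision process with $S$ cells and at most $D$ transitions out of each cell. The signal samples are hidden, and independent given these transitions. Suppose the grade is the robustness degree and has no atoms. For "always" tasks and any fixed $\alpha>0$, we learn a policy whose violation probability is at most $1+\alpha$ times the optimum, plus $\varepsilon$, with episodes and time polynomial in $T$, $1/\varepsilon$ and $SD^\tau$. If the grade is the Boolean verdict, every learner needs $\Omega(D^{\lfloor T/\tau\rfloor})$ episodes on some instance. We also treat "eventually" tasks and expected robustness. The only nonpolynomial factor in our episode bound is $D^{O((\tau-1)\log(1/\alpha))}$, and its exponent is optimal up to a constant.

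## I. Introduction

Suppose that a robot with unknown stochastic dynamics must meet a requirement throughout a long mission, and that an external monitor grades each attempt when it ends. For instance, the robot must regain radio contact every few steps, but it has no map of the coverage. Such tasks can be written in signal temporal logic (STL). The monitor may report whether the formula held, or it may report the *robustness degree*, the signed margin by which it held [2].

Jones, Aksaray, Kong, Schwager and Belta [1] proposed reinforcement learning for STL tasks. In one of their simulations, learning from robustness found a satisfying policy while learning from satisfaction did not. They attributed this to partial credit: robustness ranks failed attempts, whereas Boolean rewards leave the learner to search at random. Later work has refined the rewards [3], reduced the memory of the controller [4], [5], and used the robustness of a whole trajectory as a terminal reward [6]. These works do not bound the number of episodes that partial credit saves.

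In this paper, we show that the saving is exponential, in the worst case, when there is one grade per episode. We use the STL fragment of [1] and a finite Markov model whose hidden signal samples are independent given the observed transitions. If robustness has no atoms, then for a fixed window length and branching degree, a near-optimal satisfaction probability can be learned in polynomial time. On the same class, every learner that receives only verdicts needs exponentially many episodes. The result requires no density bound, parametric noise law, or relation between the robustness of neighboring cells.

The difficulty is that a minimum hides everything except the worst moment of an episode, and does not say when that moment occurred. Moreover, overlapping windows share hidden samples, so their scores are dependent. We show that, at each threshold, the probability of passing nearly factors across a short stretch of the trajectory. We estimate the factors by splicing policies that are known to pass, and then raise the threshold.

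Several ingredients are borrowed. Raising a threshold through empirical quantiles comes from multilevel splitting [7]. Keeping an exploration policy for each state is the policy-cover method [8]. Our product formula is a rank-one form of Hankel-matrix learning [9], and exterior powers are a standard tool for operator products [10].

## II. Signal Temporal Logic (STL)

A signal is a sequence $s^1,\dots,s^T$ in a Euclidean space. A predicate $p$ is a real function of a sample, and it holds when its value is positive. The robustness degree is defined recursively:

- a predicate has its value as robustness;
- negation changes the sign;
- $\wedge$ and $G_{[a,b)}$ take minima, and $\vee$ and $F_{[a,b)}$ take maxima;
- bounded until is the corresponding maximum of minima [2].

Positive robustness implies satisfaction, and negative robustness implies violation.

Let $\psi$ be any STL formula determined by $\tau\le T$ consecutive samples. Its *window scores* are
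$$r_t=r(s^{t-\tau+1:t},\psi),\qquad \tau\le t\le T.$$
Following [1], the task is $\phi=G\psi$ or $\phi=F\psi$, with the outer operator ranging over all windows. The robustness of an episode is, respectively,
$$\rho=\min_t r_t\qquad\text{or}\qquad \rho=\max_t r_t .$$

**Example 1.** The patrolling task $G\,F_{[0,\tau)}\,p$ requires radio contact at least once in every $\tau$ steps. At each multiple of $\tau$, the robot is on one of $D$ branches of its choosing. The value of $p$ is uniform on $[1,2]$ on one unknown branch and uniform on $[-2,-1]$ on the others. At all other times it is uniform on $[-4,-3]$. The correct branch may differ from one fork to the next, and all draws are independent.

## III. Models for Reinforcement Learning

### A. Reinforcement learning with one grade per episode

Polynomial guarantees are known when the grade is a sum of hidden rewards [11]; see also [12]. For a binary grade with a logistic model, the bounds of [13] contain a curvature factor that can be exponentially large.

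Minima and maxima have been studied in bandit problems. Occlusion among Bernoulli variables is analyzed in [14]. The methods of [15], [16] observe which component determined the outcome. So does the method of [17] for general continuous laws, while its value-only result concerns exponential laws. We observe no such index, allow arbitrary atomless laws and dependent windows, and cannot choose the trajectory directly.

Recent analyses of partial credit concern particular gradient methods, which it can slow down [18] or speed up [19]. Our comparison concerns all learners.

### B. Reinforcement learning with STL: hidden window scores

The system moves among $S$ cells under finitely many actions, starting from a fixed cell $\sigma^0$. A known graph allows at most $D$ pairs (action, next cell) out of each cell, where $D\ge2$. Thus there are at most $SD^\tau$ paths of length $\tau$, which bounds the size of the $\tau$-MDP of [1].

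**Definition 1.** The transition at time $t$ is $o^t=(\sigma^{t-1},a^{t-1},\sigma^t)$. A *trace* is a path $z=o^1\cdots o^T$ in the graph. A *policy* chooses each action, possibly at random, from the preceding transitions.

**Assumption 1.** The law of the next cell depends only on the time, the current cell and the action. Given the trace, the signal samples are independent, and the law of $s^t$ depends only on $(t,o^t)$.

We may therefore write $s^t$ as a function of $(t,o^t,\xi^t)$, where the $\xi^t$ are independent uniform variables, independent of the trace.

**Assumption 2.** $\Pr[\rho=x\mid z]=0$ for every trace $z$ and real $x$.

Up to sign, $\rho$ equals one of finitely many predicate values. Hence Assumption 2 holds whenever each predicate value has a continuous conditional distribution. Under it, satisfaction coincides almost surely with $\rho>0$.

**Example 1 (cont'd).** Both assumptions hold. After $j\ge1$ wrong choices, the mean robustness is $-1-j/(j+1)$. The verdict is the same for all $j\ge1$.

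## IV. Problem Formulation

The learner knows the graph, $T$, $\tau$ and the outer operator. It need not know $\psi$, the predicates, the signal laws or the transition probabilities. In each episode it observes the trace and one final grade. Under *robustness feedback* the grade is $\rho$. Under *Boolean feedback* it is the verdict.

**Problem 1 (Maximizing Probability of Satisfaction).** Find a policy maximizing $\mathrm{sat}(\pi)=\Pr_\pi[\rho>0]$, or equivalently minimizing $\mathrm{viol}(\pi)=1-\mathrm{sat}(\pi)$.

**Problem 2 (Maximizing Average Robustness).** Find a policy maximizing $E_\pi[\rho]$.

These are the objectives of [1], but the feedback is weaker: the algorithm of [1] receives a reward for every window. If window verdicts are revealed and are determined by the cells, ordinary tabular learning solves Problem 1. Our separation concerns episode-level feedback.

## V. Learning from Robustness vs. Learning from Satisfaction

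For $\alpha,\varepsilon,\delta\in(0,1/2]$, let
$$B=\left(\frac{STD\log(2/\delta)}{\alpha\varepsilon}\right)^{c}D^{\,c(\tau-1)\log(1/\alpha)},\tag{1}$$
where $c$ is a sufficiently large absolute constant, which we have not optimized.

**Theorem 1.** Under Assumptions 1 and 2, there are learners using robustness feedback that achieve the following with probability at least $1-\delta$.

(a) With at most $B$ episodes and arithmetic operations, the learner returns $\hat\pi$ such that
$$\mathrm{viol}(\hat\pi)\le(1+\alpha)\min_\pi\mathrm{viol}(\pi)+\varepsilon\quad\text{if }\phi=G\psi,$$
$$\mathrm{sat}(\hat\pi)\ge(1-\alpha)\max_\pi\mathrm{sat}(\pi)-\varepsilon\quad\text{if }\phi=F\psi.$$

(b) Suppose that $\rho$ lies in a known interval $[R_{\min},R_{\max}]$, and take $\alpha=\varepsilon$. With at most $B$ episodes and $B^{c/\varepsilon}$ operations, the learner solves Problem 2 within $\varepsilon(R_{\max}-R_{\min})$.

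The bound (1) is polynomial in all remaining parameters if $\tau=1$, or if $\tau$ and $D$ are fixed. For fixed $\alpha$, it is polynomial in $SD^\tau$, $T$ and $1/\varepsilon$.

**Theorem 2.** In each case below, a learner that succeeds with probability at least $1/2$ on every instance needs at least $X/2-1$ episodes. This holds with $S=D$, known deterministic transitions and a known formula. Only the signal laws are unknown.

(a) The feedback is Boolean, $\phi=G\,F_{[0,\tau)}p$, both assumptions hold, and some policy satisfies $\phi$ surely. Success means $\mathrm{sat}(\hat\pi)>1/2$. Here $X=D^{\lfloor T/\tau\rfloor}$.

(b) The bound in (a) also holds for robustness feedback if Assumption 2 is dropped, or if $\phi$ is replaced by $q\vee\phi$ for a predicate $q$.

(c) The feedback is robustness, $\phi=G\psi$, both assumptions hold, $\tau\ge2$ and $\alpha=\varepsilon\le1/16$. Success means the guarantee of Theorem 1(a). Here $X=D^{k(\tau-1)}$, where $k=\lfloor\log_2(1/(8\alpha))\rfloor$ and $T=k(\tau-1)+1$.

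Theorem 1 is proved in Section VI and Theorem 2 in Section VII.

## VI. Control Synthesis from Robustness Feedback

We treat $\phi=G\psi$ first. The goal is to estimate, for all levels $x$,
$$f_x(z)=\Pr[\rho>x\mid z].$$
We omit $x$ when it is fixed. When part of a trace is replaced by a distribution, $f$ denotes the corresponding average, with different parts drawn independently.

Set
$$\gamma=\frac{\alpha^2}{150},\qquad \kappa=\frac{\alpha\gamma}{6},\qquad \zeta=\frac{\varepsilon\kappa}{48(T+1)}.$$
Let $\ell$ be the least integer such that $\eta=2^{6-\ell}/(\kappa\gamma)$ satisfies
$$\eta\ln(2/\kappa)\le\alpha/4.\tag{2}$$
Then $\ell=O(\log(1/\alpha))$, $\ell\ge2$, $\eta\le\alpha/4$ and $2^{-\ell}\le\kappa\le\gamma$.

### A. Exchanging prefixes and suffixes

Cut a trace into blocks $z_1,\dots,z_n$ of length $b=\max(\tau-1,1)$; the last may be shorter. Let $\Xi_j$ collect the variables $\xi^t$ of block $j$. Let $R_j$ be the least score of a window ending in that block, or $+\infty$ if there is none. Then $\rho=\min_jR_j$, and $R_j$ depends only on $z_{j-1},z_j,\Xi_{j-1},\Xi_j$.

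**Definition 2.** For $0\le j\le n$, the *node* $v_j$ of a trace records $j$ and the cell reached after block $j$. If $\tau\ge2$, it also records the last $\ell+1$ blocks, or all blocks so far if there are fewer. The *link* $e_j=(v_{j-1},z_j)$ leads from $v_{j-1}$ to $v_j$.

The number $N$ of links is at most $TSD$ for $\tau=1$, and at most $TSD^{(\tau-1)(\ell+2)}$ otherwise.

For a trace $z$ and a level $x$, put
$$h_j=\Pr[R_j\le x\mid z],\qquad d_j=2^{1-\ell}(h_{j-1}+h_j),\qquad P_j=\Pr[R_1,\dots,R_j>x\mid z],$$
with $h_j=0$ for $j\le0$.

**Proposition 1.** Suppose Assumption 1 holds. Let $u,u'$ be prefixes ending at the node $v_j$ of $z$, and let $w,w'$ be suffixes from that node. Then
$$|f(uw)f(u'w')-f(uw')f(u'w)|\le\min(2^{-\ell},d_j).\tag{3}$$
The same holds for distributions of prefixes and suffixes. Moreover,
$$\sum_{i\le j}d_i\le2^{3-\ell}\ln(1/P_j).\tag{4}$$

*Proof.* If $\tau=1$, then $f(uw)$ is a product of a function of $u$ and a function of $w$. If $\tau\ge2$ and $j\le\ell+1$, then $u=u'$. In both cases the left side of (3) vanishes.

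Otherwise, for $j-\ell<i\le j$, let $K_i:L^2(\Xi_i)\to L^2(\Xi_{i-1})$ be the integral operator with kernel $\mathbf 1\{R_i>x\}$. These $\ell$ operators are determined by $v_j$. By independence of the $\Xi_i$,
$$f(uw)=\langle A_u,\;K_{j-\ell+1}\cdots K_j\,C_w\rangle .$$
Here $A_u$ is the probability that all blocks up to $j-\ell$ score above $x$, given $\Xi_{j-\ell}$. Similarly, $C_w$ is the probability that all blocks after $j$ do so, given $\Xi_j$. Both functions have norm at most one.

The determinant in (3) therefore equals
$$\big\langle A_u\wedge A_{u'},\;(\Lambda^2K_{j-\ell+1})\cdots(\Lambda^2K_j)(C_w\wedge C_{w'})\big\rangle .$$
The norm of the exterior square $\Lambda^2K_i$ is the product $\mathrm{sv}_1\mathrm{sv}_2$ of the two largest singular values of $K_i$. We bound this product in two ways.

- The Hilbert–Schmidt norm of $K_i$ is at most one. So $\mathrm{sv}_1^2+\mathrm{sv}_2^2\le1$, and $\mathrm{sv}_1\mathrm{sv}_2\le1/2$.
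- The Hilbert–Schmidt distance from $K_i$ to the rank-one kernel $1$ is $\sqrt{h_i}$. So $\mathrm{sv}_1\mathrm{sv}_2\le\sqrt{h_i}$.

Using the first bound for all factors gives $2^{-\ell}$. Using the second for the last two gives $2^{2-\ell}\sqrt{h_{j-1}h_j}\le d_j$. Averaging over independent $u,u',w,w'$ extends (3) to distributions.

Given $z$, the scores $R_i$ with even $i$ are independent, as are those with odd $i$. For each parity, $P_j\le\exp(-\sum h_i)$, with the sum over $i\le j$ of that parity. Thus $\sum_{i\le j}h_i\le2\ln(1/P_j)$, which gives (4). ∎

By (4), the accumulated error along a trace depends on its chance of passing and not on its length. This is why $\ell$ need not grow with $T$.

**Definition 3.** A *probe* at a node $v$ consists of a distribution $\mu_v$ of prefixes ending at $v$ and a distribution $\nu_v$ of suffixes from $v$. For a link $e=(v,\beta)$ leading to $v'$, set
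$$m(v)=f(\mu_v\nu_v),\qquad m(e)=f(\mu_v\,\beta\,\nu_{v'}),\qquad \omega(e)=m(e)/m(v).$$

Given estimates $\hat m(v_0)$ and $\hat\omega(e)$, we process a trace by the recursion
$$\hat y_0=[\hat m(v_0)],\qquad \hat y_{j+1}=[\hat y_j\,\hat\omega(e_{j+1})],\tag{5}$$
where $[\cdot]$ rounds to the nearest multiple of $\zeta$. If some $\hat y_j$ leaves $[\kappa,2]$, we stop and set $\hat f(z)=0$. Otherwise $\hat f(z)=\min(\hat y_n,1)$.

**Proposition 2.** Suppose Assumption 1 holds, every node of $z$ has a probe with $m(v)\ge\gamma$, and the estimates used in (5) have error at most $\zeta$. Then
$$|\hat f(z)-f(z)|\le\alpha(1-f(z))+\varepsilon/4,\tag{6}$$
$$f(z)>\alpha/2\ \Longrightarrow\ \hat f(z)\ge\alpha/4\ \Longrightarrow\ f(z)\ge\alpha/5.\tag{7}$$

*Proof.* Let $y_j=f(z_1\cdots z_j\,\nu_{v_j})$. Then $y_0=m(v_0)$, $y_n=f(z)$ and $y_j\le P_j$. Apply (3) to the prefixes $z_1\cdots z_j$ and $\mu_{v_j}$, and to the suffixes $z_{j+1}\nu_{v_{j+1}}$ and $\nu_{v_j}$. This gives
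$$|y_{j+1}-y_j\,\omega(e_{j+1})|\le d_j/\gamma.\tag{8}$$
Put
$$\lambda_j=\frac{\hat y_j}{y_j},\qquad \Delta_j=\frac{2d_j}{\gamma}+3\zeta,\qquad U_j=\frac4\kappa\Big(3\zeta+\sum_{0\le i<j}\Delta_i\Big).$$

We claim that $|\lambda_j-1|\le U_j\le1/4$ as long as the recursion has not stopped. For $j=0$, this follows from $y_0\ge\gamma$ and $|\hat y_0-y_0|\le2\zeta$, which also give $\hat y_0\in[\kappa,2]$.

Assume the claim at $j<n$. Then $P_j\ge y_j\ge\kappa/2$, so (4) and (2) give
$$U_{j+1}\le\eta\ln(1/P_j)+\varepsilon/4\le1/4.\tag{9}$$
In particular, $\Delta_j\le\kappa/16$. Since $\hat y_j\le\lambda_j\le5/4$, equations (5) and (8) give
$$|\hat y_{j+1}-\lambda_jy_{j+1}|\le\zeta+\tfrac54\zeta+\tfrac54d_j/\gamma\le\Delta_j.\tag{10}$$
Hence $\hat y_{j+1}<2$. If $\hat y_{j+1}\ge\kappa$, then $y_{j+1}\ge\kappa/4$. Dividing (10) by $y_{j+1}$ gives $|\lambda_{j+1}-\lambda_j|\le4\Delta_j/\kappa$, which proves the claim.

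Suppose that the recursion never stops. Write $f=f(z)$. By (9) and $P_{n-1}\ge f$,
$$|\hat f(z)-f|\le\eta f\ln(1/f)+\varepsilon/4\le\eta(1-f)+\varepsilon/4.$$
This proves (6), and (7) follows from $3/4\le\lambda_n\le5/4$.

Suppose instead that it stops at index $i$. Then $\hat y_i<\kappa$, and (10) gives $y_i\le2\kappa$. Applying (3) at $v_i$ to the two parts of $z$ and the two parts of the probe gives
$$f(z)\,m(v_i)\le y_i+2^{-\ell}\le3\kappa.$$
Thus $f(z)\le\alpha/2$. Since $\hat f(z)=0$, both (6) and (7) hold. ∎

### B. Batch learning over rising levels

We use two published results.

**(Q)** Consider an episodic MDP with $Y$ states, at most $D$ actions, horizon $T$ and an observed terminal reward in $[0,1]$. With probability $1-\delta$, a policy within $\theta$ of optimal can be found using $\mathrm{poly}(Y,D,T,1/\theta,\log(1/\delta))$ episodes and operations. The uniform mixture of the policies played by optimistic $Q$-learning suffices [20].

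**(DKW)** The empirical distribution function of $M$ independent, identically distributed samples has uniform error greater than $a$ with probability at most $2e^{-2Ma^2}$ [21].

The recursion (5) is computed by an automaton with $\mathrm{poly}(N,T,1/\zeta)$ states that reads the observed trace. By taking the product of the system with this automaton, we can apply (Q) to rewards determined by $\hat f(z)$ and by whether a given link was used.

Let $\theta=\varepsilon/(8N)$.

**Algorithm 1 (Batch learning over rising levels).** Set $x_0=-\infty$ and $\hat f_{x_0}\equiv1$, and let $E_0$ contain all links. For $k=1,2,\dots$, perform the following phase.

1. Call a trace *good* if $\hat f_{x_{k-1}}(z)\ge\alpha/4$. For each $e\in E_{k-1}$, use (Q) to find a policy $\pi_e$ that maximizes, within $\theta$, the probability of a good trace through $e$.
2. Estimate that probability under $\pi_e$ within $\theta$. Let $E_k$ contain the links whose estimate is at least $2\theta$.
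3. If $E_k$ is empty, set $\hat f_x\equiv0$ for all $x>x_{k-1}$ and stop.
4. For every link in $E_k$ and every endpoint of such a link, run the spliced trials described below. Obtain empirical estimates $\hat m_x$ within $\zeta\gamma^2/4$ of $m_x$, uniformly in $x$.
5. Let $x_k$ be the least $x$ for which some endpoint $v$ has $\hat m_x(v)\le3\gamma$.
6. For $x_{k-1}<x\le x_k$, define $\hat f_x$ by (5) on traces whose links all lie in $E_k$, using $\hat\omega(e)=\hat m_x(e)/\hat m_x(v)$ for $e=(v,\beta)$. Set $\hat f_x=0$ on all other traces.

*The probes.* For each endpoint $v$, choose an incident link $e\in E_k$ and put $\pi_v=\pi_e$. Call a prefix ending at $v$, or a suffix from $v$, *viable* if it belongs to some good trace through $v$. Viability is decided by reachability in the automaton. Let $\mu_v$ be the law of the prefix under $\pi_v$, conditioned on ending at $v$ and being viable. Let $\nu_v$ be the law of the suffix under $\pi_v$, conditioned on passing through $v$ with a viable suffix. If Step 2 is accurate, both conditioning events have probability at least $\theta$.

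*The spliced trials.* A trial for a link $e=(v,\beta)$ leading to $v'$ uses two episodes. In the first, run $\pi_{v'}$ and save the controller's memory if it reaches $v'$. In the second, run $\pi_v$ until the time of $v$, play the actions of $\beta$, and resume $\pi_{v'}$ from the saved memory. Accept the trial if:

- the first episode reached $v'$;
- the second reached $v$ by a viable prefix;
- it then produced $\beta$, followed by a viable suffix.

By Assumption 1, the prefix and suffix of an accepted trial are independent, with laws $\mu_v$ and $\nu_{v'}$. Acceptance depends only on traces, so the grade of the second episode exceeds $x$ with probability $m_x(e)$.

Some policy traverses $e$ with probability at least $\theta$. Hence the actions of $\beta$, played from $v$, produce $\beta$ with probability at least $\theta$. A trial is therefore accepted with probability at least $\theta^3$. Trials for a node are the same with $v'=v$ and $\beta$ empty.

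### C. Convergence of the algorithm

**Proposition 3.** Let $\phi=G\psi$, and suppose Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 1 stops within $\mathrm{poly}(N,T,D,1/\alpha,1/\varepsilon,\log(1/\delta))$ episodes and operations, and
$$E_\pi\big|\hat f_x(z)-f_x(z)\big|\le\alpha\Pr_\pi[\rho\le x]+\varepsilon\tag{11}$$
holds simultaneously for every policy $\pi$ and every level $x$.

*Proof.* Assume first that all calls to (Q) and all estimates attain their stated accuracies.

*Accuracy in each phase.* We prove by induction on $k$ that (6) and (7) hold for $x\in(x_{k-1},x_k]$ and all traces in $E_k$. They hold at $x_0$, where $f=\hat f=1$.

In phase $k$, every good trace lies in $E_{k-1}$, and so has $f_{x_{k-1}}\ge\alpha/5$. Let $u$ be a viable prefix and $w'$ a viable suffix at $v$. Choose $w$ and $u'$ such that $uw$ and $u'w'$ are good traces through $v$. At level $x_{k-1}$, inequality (3) gives
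$$f(uw')\ge f(uw')f(u'w)\ge\alpha^2/25-2^{-\ell}\ge5\gamma.$$
Therefore
$$m_{x_{k-1}}(v)\ge5\gamma\tag{12}$$
for every endpoint $v$. In particular, $x_k>x_{k-1}$.

For $x<x_k$, every estimate $\hat m_x(v)$ exceeds $3\gamma$, so $m_x(v)\ge2\gamma$. By Assumption 2, $m_x(v)$ has no jump at $x_k$. Thus $m_x(v)\ge\gamma$ for all $x\le x_k$.

With $a=\zeta\gamma^2/4$, each ratio $\hat\omega(e)$ then has error at most $2a/\gamma+2a/\gamma^2\le\zeta$. Proposition 2 applies and completes the induction. The estimates are uniform in $x$, so it does not matter that $x_k$ was chosen from the same data.

*The number of phases.* A link $e$ determines the law of the score $R_e$ of its last block. Define the nondecreasing function
$$\Phi(x)=\sum_e\Pr[R_e\le x]\in[0,N].$$
Since $\rho$ equals one of the block scores, every trace satisfies
$$\Pr[x<\rho\le x'\mid z]\le\Phi(x')-\Phi(x).$$
The endpoint that determines $x_k$ has $m_{x_k}(v)\le4\gamma$. Together with (12), this gives $\Phi(x_k)-\Phi(x_{k-1})\ge\gamma$. There are thus at most $N/\gamma+1$ phases.

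*Discarded links.* Fix $\pi$ and $x$, and let $k$ be the phase that defines $\hat f_x$. Inequality (6) holds for traces in $E_k$. It also holds for any other trace with $f_x(z)\le\alpha/2$, since then $\hat f_x(z)=0$.

Consider a remaining trace $z$. Let $i\le k$ be the first phase in which one of its links, say $e$, was discarded. The trace lies in $E_{i-1}$, and $f_{x_{i-1}}(z)\ge f_x(z)>\alpha/2$. By (7), it was good in phase $i$.

When $e$ was discarded, no policy could produce a good trace through $e$ with probability above $4\theta$. Each link is discarded only once. The remaining traces therefore have total probability at most $4\theta N=\varepsilon/2$ under $\pi$. Averaging (6) over the other traces proves (11).

*Cost and confidence.* There are $O(N^2/\gamma)$ calls and estimates, each using fresh episodes. Divide $\delta$ equally among them. Each has polynomial cost by (Q), (DKW) and the acceptance probability $\theta^3$. A union bound finishes the proof. ∎

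*Proof of Theorem 1.* We abort any run that exceeds the budget of Proposition 3. By the bound on $N$, that budget has the form (1).

(a) For $G\psi$, use (Q) to maximize $E_\pi\hat f_0(z)$ within $\varepsilon$, where $\hat f_0$ is the estimate at level zero. Applying (11) to the result and to an optimal policy gives
$$(1-\alpha)\,\mathrm{viol}(\hat\pi)\le(1+\alpha)\min_\pi\mathrm{viol}(\pi)+3\varepsilon.$$
For $F\psi$, run the algorithm on $-\rho=\min_t(-r_t)$ and minimize $E_\pi\hat f_0(z)$. This gives
$$(1+\alpha)\,\mathrm{sat}(\hat\pi)\ge(1-\alpha)\max_\pi\mathrm{sat}(\pi)-3\varepsilon.$$
Dividing $\alpha$ and $\varepsilon$ by constants proves (a).

(b) Rescale the range of $\rho$ to $[0,1]$. For $G\psi$, put $J=\lceil1/\varepsilon\rceil$ and
$$\hat\rho(z)=\frac1J\sum_{i=1}^J\hat f_{i/J}(z).$$
Since $E[\rho\mid z]=\int_0^1f_x(z)\,dx$ and $f_x$ is monotone in $x$, (11) gives $|E_\pi\hat\rho-E_\pi\rho|\le3\varepsilon$ for every policy.

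Next, use (Q) to reach each pair (time, cell) with probability within $\varepsilon/(2ST)$ of the maximum. At pairs whose maximum is at least $\varepsilon/(ST)$, polynomially many episodes estimate every next-cell law within $\varepsilon/T$ in total variation. Any policy visits one of the other pairs with probability at most $\varepsilon$. A step-by-step coupling shows that the true and estimated trace laws differ by at most $2\varepsilon$, for every policy.

Finally, maximize $E_\pi\hat\rho$ in the estimated model by dynamic programming, keeping the $J$ recursions (5) in the state. This takes $B^{O(1/\varepsilon)}$ operations and no further episodes. The loss is $O(\varepsilon)$, and rescaling $\varepsilon$ proves the claim. For $F\psi$, use $-\rho$ and minimize. ∎

For $G\psi$, the proof of (a) allows any measurable window scores, and it needs only that atoms of $\rho$ have conditional mass at most $\gamma$. This has two consequences.

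First, finite precision suffices. If there are $k$ predicates with conditional densities at most $C$, the monitor may round $\rho$ up to a multiple of $\gamma/(2kTC)$.

Second, a monitor can enforce Assumption 2 itself. It draws independent $V_t$ uniformly from $[1,2]$ and replaces $r_t$ by $V_tr_t$, or by $-V_t$ if $r_t=0$. This leaves the event $\rho>0$ unchanged.

## VII. Case Study

We prove Theorem 2 through two analytical case studies. In both, there are $D$ cells, action $i$ leads to cell $i$, and the signal laws depend on a secret word of actions.

**Proposition 4.** Suppose that there are $X$ possible secrets, and that an episode which does not play the secret receives a grade from one fixed law. Suppose also that a successful output must play the secret with probability greater than $1/2$. For a uniformly random secret, a learner using $K$ episodes succeeds with probability at most $(K+1)/X$.

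*Proof.* Run the learner with all grades drawn from the fixed law. This run is independent of the secret. It tries at most $K$ words, and its output plays at most one word with probability greater than $1/2$. Couple the real run to it until the secret is played. If the secret is none of these $K+1$ words, the runs agree and the learner fails. ∎

### A. Case Study 1: Patrolling

In Example 1, the secret is the list of correct branches, so $X=D^{\lfloor T/\tau\rfloor}$. Every window contains exactly one fork time. Hence $\rho$ is the least value of $p$ at a fork, and $\phi$ holds exactly when the secret is played. Proposition 4 proves Theorem 2(a).

For (b), first replace the values at the forks by the constants $1$ and $-1$. Every wrong word then has robustness $-1$. Alternatively, keep the continuous laws and use $q\vee\phi$, where the value of $q$ at time $1$ is uniform on $(-1,0)$. Every wrong word then receives that value as its grade. Proposition 4 applies in both cases. ∎

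### B. Case Study 2: Overlapping Windows

Let $b=\tau-1$, $T=kb+1$ and $t_j=jb+1$ for $0\le j\le k$. The secret specifies the cells at times $1,\dots,kb$, so $X=D^{kb}$.

We use five predicates. The value of $q$ is uniform on $(0,1)$. The other four have magnitudes uniform on $[1,2]$, with the following signs:

- $\mathit{mark}$ is positive exactly at $t_0,\dots,t_{k-1}$;
- $p$ is positive exactly when the current cell agrees with the secret;
- $\mathit{bit}$ is positive at $t_0$ and $t_k$, and has a fair random sign at other times;
- $\mathit{coin}$ always has a fair random sign.

All draws are independent. Define
$$\chi=\Big(G_{[0,b)}p\wedge(\mathit{bit}\leftrightarrow F_{[b,b+1)}\mathit{bit})\Big)\vee\Big(\neg G_{[0,b)}p\wedge\mathit{coin}\Big),$$
$$\psi=\neg\mathit{mark}\vee\neg q\vee(q\wedge\chi).$$
The formula $\psi$ spans $\tau$ samples, and both assumptions hold.

A window that starts at an unmarked time scores at least $1$. The robustness of $\chi$ has magnitude at least $1$. So the window starting at $t_j$ scores $q(s^{t_j})$ if $\chi$ holds there, and $-q(s^{t_j})$ otherwise. Thus $\rho$ is the minimum of $k$ signed values whose magnitudes are independent, uniform, and independent of their signs.

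If the $b$ cells starting at $t_j$ agree with the secret, the $j$th sign is the product of the signs of $\mathit{bit}$ at $t_j$ and $t_{j+1}$. Otherwise it is a fresh fair sign. The $k$ products of consecutive signs of $\mathit{bit}$ are uniform subject to their product being positive. Any proper subset of them is therefore independent and uniform.

It follows that every wrong word produces $k$ independent fair signs. All wrong words have the same law of robustness and satisfy $G\psi$ with probability $2^{-k}$. The secret satisfies it with probability $2^{1-k}$.

A policy that plays the secret with probability at most $1/2$ loses at least $2^{-k-1}\ge4\alpha$. The guarantee of Theorem 1(a) with $\varepsilon=\alpha$ permits a loss of at most $2\alpha$. Proposition 4 proves Theorem 2(c). ∎

## VIII. Conclusions and Future Work

We have given a rigorous form of the partial-credit explanation proposed in [1]. In finite Markov models with conditionally independent samples, fixed window length and fixed branching degree, one atomless robustness value per episode permits learning a near-optimal satisfaction probability in polynomial time. One verdict per episode can require exponentially many episodes. The exponent $(\tau-1)\log(1/\alpha)$ is optimal up to a constant, and the guarantee fails if arbitrary atoms or an outer disjunction are allowed.

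These results concern a new learner and do not analyze the $Q$-learning rule of [1]. Open directions include reducing the polynomial degree, allowing hidden signals with long memory, and treating conjunctions of "always" and "eventually" tasks.
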